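# A Direct Proof of the Decoupled $H_\infty$ Test for Quadratic Stability of Uncertain Linear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper revisits a theorem of Li, Duan, Xie, and Liu on networks of linear agents with a common nominal model, different real norm-bounded uncertainties, and an undirected communication graph. According to the theorem, the closed-loop network is quadratically stable exactly when a family of agent-sized systems, one for each eigenvalue of the coupling matrix, is stable and meets an $H_\infty$ bound. The original proof quotes the equivalence between quadratic stability and small gain, which rests on a multiplier theorem and the Bounded Real Lemma. A short proof from elementary linear algebra is given here. For necessity, the multiplier theorem is replaced by a choice of phase for one complex vector. For sufficiency, both the existence of the Lyapunov matrix and the strict Lyapunov inequality are read off from one identity on an invariant subspace. The exactness of the continuous-time controller design, for connected graphs in which some agent measures its own state, and the discrete-time equivalence follow from the same two lemmas.

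**Keywords**: Multi-agent system, quadratic stability, parameter uncertainty, $H_\infty$ norm.

## 1 Introduction

A stability test for a large network is most useful when it involves only systems of the size of one agent. For identical agents, such tests are obtained by diagonalizing the coupling matrix [2]. Agents that share a nominal model but carry different norm-bounded uncertainties are studied by Li, Duan, Xie, and Liu in [1]. Their main result, Theorem 1 of [1], shows that on an undirected graph the quadratic stability of the network is still decided exactly by decoupled $H_\infty$ conditions.

The proof in [1] diagonalizes the coupling matrix and then applies, in each direction, a quoted lemma which equates quadratic stability with a small-gain condition [3, 4]. That lemma carries the difficulty of the theorem, and its established proof has two stages.

The first stage produces a multiplier. The family of Lyapunov inequalities indexed by the uncertainty is converted into a single matrix inequality by Petersen's lemma [5] or by the S-lemma, whose proofs are surveyed in [6]. This stage bridges the gap between the uncertainty, which is real, and the frequency response, which is complex. For block-structured uncertainty, real and complex quadratic stability are shown in [7] to differ in general.

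The second stage is the strict Bounded Real Lemma. It is derived from the theory of Riccati equations in [8], and from the non-strict lemma by regularization in [9]. Proofs by optimization over square-summable or square-integrable inputs go back to [10]; see also [11]. A proof by convex separation and a rank-one decomposition is given in [12], and this approach is developed for general cones in [13]. A recent account of the roles of both stages is [14].

In this paper, Theorem 1 of [1] is proved in full without quoting either stage. The argument is simpler than the routes above in two respects.

1. *The first stage is removed.* No multiplier is constructed. The given Lyapunov function is tested on the real and imaginary parts of one suitably rotated vector, which yields nominal stability and the gain bound together.
2. *The second stage is reduced to one identity.* No separation theorem, function space, spectral factorization, or controllability argument is needed, and no result on Riccati equations is used.

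The stability criteria themselves are known, and the contribution lies in the proof. Several of its devices are classical. The modal decomposition, including the use of identical uncertainties for necessity, is that of [1]. The rotation is the rank-two case of a decomposition of Sturm and Zhang [15], which also serves in proofs of the S-lemma. Invariant subspaces of Hamiltonian matrices are used in [16, 8], the link between their imaginary eigenvalues and the $H_\infty$ norm is in [17], and the regularization of both input and output follows [9, 11].

Section 2 fixes the notation. The main theorem and the controller design are treated in Section 3, and the discrete-time equivalence in Section 4. Section 5 contains an example, and Section 6 concludes the paper.

## 2 Graphs and Notation

All matrices are real, except those containing a complex frequency. The superscripts $T$ and $*$ denote the transpose and the conjugate transpose, $\mathrm j$ is the imaginary unit, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $\otimes$ is the Kronecker product. A pair $(\xi,w)$ is identified with the stacked column vector. A matrix is Hurwitz (Schur stable) if its spectrum lies in the open left half-plane (open unit disk). For a stable transfer matrix $T$, the norm $\|T\|_\infty$ is the supremum of $\|T(\cdot)\|$ over the imaginary axis, or over the unit circle in discrete time.

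A *real form* is a function $q(\zeta)=\zeta^*\Pi\zeta$ with $\Pi$ real and symmetric. It satisfies $q(a+\mathrm jb)=q(a)+q(b)$ for real vectors $a,b$.

The communication graph $\mathcal G$ is undirected and has $N$ nodes. Its adjacency matrix $[a_{ij}]$ is symmetric, and so is its Laplacian $\mathcal L$, given by $\mathcal L_{ii}=\sum_{j\ne i}a_{ij}$ and $\mathcal L_{ij}=-a_{ij}$ for $i\neq j$.

Beyond matrix arithmetic and dimension counting, three facts from linear algebra are used.

- A real symmetric matrix has a real orthonormal basis of eigenvectors.
- The eigenvalues of a matrix depend continuously on its entries.
- If a real matrix $H$ has no eigenvalue on the imaginary axis, the underlying real space is the direct sum of two $H$-invariant subspaces, on which $e^{tH}\to0$ as $t\to+\infty$ and as $t\to-\infty$, respectively. They are called the stable and unstable subspaces.

## 3 Quadratic Stability of Uncertain Continuous-Time Multi-Agent Systems

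### 3.1 The Decoupled $H_\infty$ Test

As in [1], the agents and their controllers are

$$
\dot x_i=(A+DF_iE)x_i+Bu_i,\qquad u_i=cK\Big(\sum_{j=1}^Na_{ij}(x_i-x_j)+d_ix_i\Big),\qquad i=1,\dots,N. \tag{1}
$$

Here $x_i\in\mathbf R^n$, $c>0$, and $d_i\ge0$, with $d_i>0$ exactly when agent $i$ measures its own state. The uncertainty $\Delta=\mathrm{diag}(F_1,\dots,F_N)$ is *admissible* if $\|F_i\|\le\delta$ for all $i$, where $\delta>0$ is given. With $\widehat{\mathcal L}=\mathcal L+\mathrm{diag}(d_1,\dots,d_N)$, the stacked state obeys

$$
\dot x=S(\Delta)x,\qquad S(\Delta)=I_N\otimes A+c\widehat{\mathcal L}\otimes BK+(I_N\otimes D)\Delta(I_N\otimes E). \tag{2}
$$

**Assumption 1.** The graph $\mathcal G$ is connected, and $d_i>0$ for some $i$.

**Definition 1.** The network (2) is quadratically stable if there is a matrix $\mathcal P>0$ with $x^T\mathcal PS(\Delta)x<0$ for all real $x\ne0$ and all admissible $\Delta$.

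This is the definition of [1], where it is written in terms of $\mathcal P^{-1}$. It involves only the values taken by $\Delta$, so it is the same for constant and for time-varying uncertainties.

Replacing $D$ by $\delta D$ and $F_i$ by $F_i/\delta$ leaves (2) unchanged. Hence **$\delta=1$ is assumed in all proofs.** Put

$$
g(\xi,w)=|w|^2-|E\xi|^2 .
$$

A triple $(A,D,E)$ is said to have *small gain at* $s\in\mathbf C$ if

$$
g(\xi,w)>0\quad\text{for all complex }(\xi,w)\ne0\text{ with }A\xi+Dw=s\xi. \tag{3}
$$

Taking $w=0$ in (3) shows that $sI-A$ is invertible. Thus (3) says precisely that $s$ is not an eigenvalue of $A$ and $\|E(sI-A)^{-1}D\|<1$.

Each direction of the theorem uses one lemma. In the lemmas, $A$, $D$, $E$ are arbitrary real matrices of compatible sizes.

**Lemma 1.** Let $q$ be a real form such that $q(\xi,FE\xi)<0$ for all real $\xi\ne0$ and all real $F$ with $\|F\|\le1$. Then every complex $\zeta=(\xi,w)\ne0$ with $q(\zeta)\ge0$ satisfies $g(\zeta)>0$.

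**Proof.** Let $\zeta$ first be real, and suppose that $|w|\le|E\xi|$. Then $\xi\ne0$, and $w=FE\xi$ for $F=w(E\xi)^T/|E\xi|^2$, or for $F=0$ if $E\xi=0$. Since $\|F\|\le1$, this gives $q(\zeta)<0$, a contradiction.

In general, multiply $\zeta$ by a scalar of modulus one so that $\operatorname{Re}(\zeta^T\Pi\zeta)=0$, where $\Pi$ is the matrix of $q$. This changes neither $q(\zeta)$ nor $g(\zeta)$. Write $\zeta=a+\mathrm jb$ with $a,b$ real. Then

$$
q(a)-q(b)=\operatorname{Re}(\zeta^T\Pi\zeta)=0,\qquad q(a)+q(b)=q(\zeta)\ge0,
$$

so $q(a)=q(b)\ge0$. By the real case, $g$ is positive at each of $a,b$ that is nonzero. Hence $g(\zeta)=g(a)+g(b)>0$. $\blacksquare$

**Lemma 2.** If $(A,D,E)$ has small gain at every point of the imaginary axis, then there is a symmetric matrix $P$ such that

$$
2\xi^TP(A\xi+Dw)<g(\xi,w)\quad\text{for all real }(\xi,w)\ne0. \tag{4}
$$

**Proof.** Let

$$
M=\begin{bmatrix}E^TE&A^T\\A&DD^T\end{bmatrix},\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
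$$

For real $\omega$, put $R=\mathrm j\omega I-A$, which is invertible. The equation $JM(\xi,p)=\mathrm j\omega(\xi,p)$ reads $R\xi=DD^Tp$, $R^*p=E^TE\xi$. It implies $|D^Tp|^2=p^*R\xi=|E\xi|^2$. Hence $\xi=0$ by (3) with $w=D^Tp$, and then $R^*p=0$ gives $p=0$. Thus $JM$ has no eigenvalue on the imaginary axis, and the same is true of $H=J(M+\epsilon I)$ for a small $\epsilon>0$.

Of the stable and unstable subspaces of $H$, let $\mathcal X\subset\mathbf R^{2n}$ be one of dimension at least $n$. Since $H^TJ=M+\epsilon I=-JH$, the number $(e^{tH}\phi)^TJ(e^{tH}\psi)$ does not depend on $t$. Letting $t$ tend to $+\infty$ or $-\infty$ gives

$$
\phi^TJ\psi=0\quad\text{for all }\phi,\psi\in\mathcal X. \tag{5}
$$

The choice $\phi=H\psi$ yields $\psi^T(M+\epsilon I)\psi=0$, that is,

$$
|E\xi|^2+2p^TA\xi+|D^Tp|^2+\epsilon(|\xi|^2+|p|^2)=0\quad\text{for all }(\xi,p)\in\mathcal X. \tag{6}
$$

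In (6), $\xi=0$ forces $p=0$. The map $(\xi,p)\mapsto\xi$ from $\mathcal X$ to $\mathbf R^n$ is therefore injective, and it is bijective because $\dim\mathcal X\ge n$. So $\mathcal X=\{(\xi,P\xi):\xi\in\mathbf R^n\}$ for some matrix $P$, and (5) says that $P=P^T$. Finally, (6) with $p=P\xi$ gives

$$
g(\xi,w)-2\xi^TP(A\xi+Dw)=|w-D^TP\xi|^2+\epsilon(|\xi|^2+|P\xi|^2),
$$

which is positive unless $(\xi,w)=0$. $\blacksquare$

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\widehat{\mathcal L}$, and put $A_i=A+c\lambda_iBK$ and $T_i(s)=E(sI-A_i)^{-1}D$. The next result is Theorem 1 of [1], where it is stated under Assumption 1. That assumption is not needed for it.

**Theorem 1.** Let $\mathcal G$ be undirected. The network (2) is quadratically stable if and only if $A_i$ is Hurwitz and $\|T_i\|_\infty<1/\delta$ for every $i=1,\dots,N$.

**Proof.** Let $v_1,\dots,v_N$ be real orthonormal vectors with $\widehat{\mathcal L}v_i=\lambda_iv_i$.

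(Necessity) Put $P_i=(v_i\otimes I_n)^T\mathcal P(v_i\otimes I_n)>0$. Since

$$
S(I_N\otimes F)(v_i\otimes\xi)=v_i\otimes(A_i+DFE)\xi, \tag{7}
$$

Definition 1 shows that the real form $q(\xi,w)=\operatorname{Re}\,\xi^*P_i(A_i\xi+Dw)$ satisfies the hypothesis of Lemma 1. If $A_i\xi+Dw=s\xi$ and $\operatorname{Re}s\ge0$, then $q(\xi,w)=(\operatorname{Re}s)\,\xi^*P_i\xi\ge0$. By Lemma 1, $(A_i,D,E)$ has small gain at every such $s$. Thus $A_i$ is Hurwitz and $\|T_i(s)\|<1$ on the closed right half-plane. As $T_i$ is continuous there and vanishes at infinity, $\|T_i\|_\infty<1$.

(Sufficiency) Let $P_i$ be given by Lemma 2 for $(A_i,D,E)$. By (4) with $w=0$, the function $\xi^TP_i\xi$ decreases strictly along every nonzero solution of $\dot\xi=A_i\xi$. Its limit is zero, so $P_i>0$. Hence $\mathcal P=\sum_iv_iv_i^T\otimes P_i>0$.

Given a real $x\ne0$ and an admissible $\Delta$, expand $x=\sum_iv_i\otimes\xi_i$ and $\Delta(I_N\otimes E)x=\sum_iv_i\otimes w_i$. From (2) and $\|\Delta\|\le1$,

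$$
S(\Delta)x=\sum_iv_i\otimes(A_i\xi_i+Dw_i),\qquad \sum_i|w_i|^2\le\sum_i|E\xi_i|^2. \tag{8}
$$

Some $\xi_i$ is nonzero, so summing (4) over $i$ gives

$$
2x^T\mathcal PS(\Delta)x=\sum_i2\xi_i^TP_i(A_i\xi_i+Dw_i)<\sum_ig(\xi_i,w_i)\le0 .\qquad\blacksquare
$$

**Remark 1.** The established route to necessity first finds one scalar $\mu\ge0$ such that $q-\mu g$ is negative definite on the whole space. This is more than the theorem requires, because the gain bound can be checked one vector at a time. Lemma 1 lets the phase depend on the vector, and so it needs no convexity argument.

**Remark 2.** Lemma 2 is the substantial half of the strict Bounded Real Lemma, and the closest earlier proof is the Hamiltonian one in [8, Chapter 13]. There the stable subspace is shown to be a graph by proving that a certain kernel is invariant, extracting an eigenvector, and contradicting stabilizability. The outcome is a Riccati equation, and a perturbation is still needed for the strict inequality. Here the perturbation $\epsilon I$ is placed on both diagonal blocks of $M$, so that (6) supplies the graph property and the strict inequality at once.

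### 3.2 Distributed Controller Design

The design of [1, Algorithm 1] starts from a linear matrix inequality in $Q>0$ and $\tau>0$ whose Schur complement form is

$$
AQ+QA^T-\tau BB^T+\delta^2DD^T+QE^TEQ<0. \tag{9}
$$

Its correctness and exactness (Theorem 2 and Remark 3 of [1]) now follow without Finsler's lemma.

**Corollary 1.** Under Assumption 1, some $K$ and $c>0$ make (2) quadratically stable if and only if (9) has a solution $Q>0$, $\tau>0$. In that case, one may take $K=-\frac12B^TQ^{-1}$ and any $c\ge\tau/\min_i\lambda_i$.

**Proof.** By Assumption 1, $h^T\widehat{\mathcal L}h=\sum_{i<j}a_{ij}(h_i-h_j)^2+\sum_id_ih_i^2>0$ for all real $h\neq0$, so every $\lambda_i$ is positive. For $P=Q^{-1}>0$, put

$$
\rho(\xi)=2\xi^TPA\xi+|D^TP\xi|^2+|E\xi|^2 .
$$

Then (9) means that $\rho(\xi)-\tau|B^TP\xi|^2$ is negative definite. Maximizing over $w$ shows that (4) holds for $(A_i,D,E)$ and $P$ exactly when

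$$
\rho(\xi)+2c\lambda_i\,\xi^TPBK\xi<0\quad\text{for all real }\xi\ne0. \tag{10}
$$

If (9) holds and $K$, $c$ are as stated, the second term of (10) equals $-c\lambda_i|B^TP\xi|^2\le-\tau|B^TP\xi|^2$. So (10) holds for all $i$, and the summation in the proof of Theorem 1 applies with $P_i=P$.

Conversely, if (2) is quadratically stable, Theorem 1 and its sufficiency proof provide a $P>0$ satisfying (10) for $i=1$. Completing a square gives

$$
\rho(\xi)-\tau|B^TP\xi|^2\le\rho(\xi)+2c\lambda_1\xi^TPBK\xi+\tau^{-1}|c\lambda_1K\xi|^2,
$$

and the right side is negative definite for large $\tau$. $\blacksquare$

## 4 Quadratic Stability of Uncertain Discrete-Time Multi-Agent Systems

The discrete-time closed-loop network of [1] is

$$
x(k+1)=S(\Delta)x(k),\qquad S(\Delta)=I_N\otimes A+(I_N-\widetilde{\mathcal D})\otimes BK+(I_N\otimes D)\Delta(I_N\otimes E), \tag{11}
$$

where $\widetilde{\mathcal D}$ is a symmetric stochastic matrix associated with $\mathcal G$, minus a diagonal matrix. Only its symmetry is used below. Let $\tilde\lambda_i$ be its eigenvalues. In this section, $A_i=A+(1-\tilde\lambda_i)BK$ and $T_i(z)=E(zI-A_i)^{-1}D$.

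**Definition 2.** The network (11) is quadratically stable if there is a matrix $\mathcal P>0$ with $S(\Delta)^T\mathcal PS(\Delta)<\mathcal P$ for all admissible $\Delta$.

Lemma 1 applies as it stands. Lemma 2 is carried over by the classical Cayley transformation.

**Lemma 3.** If $(A,D,E)$ has small gain at every point of the unit circle, then there is a symmetric matrix $P$ such that, with $y=A\xi+Dw$,

$$
y^TPy-\xi^TP\xi<g(\xi,w)\quad\text{for all real }(\xi,w)\ne0. \tag{12}
$$

**Proof.** Put $\hat\xi=y+\xi=(I+A)\xi+Dw$. Small gain at $-1$ shows that $I+A$ is invertible, so that $(\hat\xi,w)$ may be used as coordinates. It also shows that $g$ is positive definite on the subspace $\hat\xi=0$. Completing the square in $w$ therefore gives

$$
g=|\hat w|^2-\hat\xi^TW\hat\xi,\qquad \hat w=R_1w+R_2\hat\xi,
$$

with $R_1$ invertible and $W$ symmetric. Since $g\le0$ when $w=0$, it follows that $W\ge0$, say $W=\hat E^T\hat E$. In the coordinates $(\hat\xi,\hat w)$, there are thus real matrices $\hat A,\hat D,\hat E$ with

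$$
\tfrac12(y-\xi)=\hat A\hat\xi+\hat D\hat w,\qquad g=|\hat w|^2-|\hat E\hat\xi|^2 .
$$

These identities extend to complex vectors. If $(\hat\xi,\hat w)\neq0$ and $\hat A\hat\xi+\hat D\hat w=\mathrm j\omega\hat\xi$ with $\omega$ real, then $y=z\xi$ for $z=(1+2\mathrm j\omega)/(1-2\mathrm j\omega)$. As $|z|=1$, this gives $g>0$. Hence Lemma 2 applies to $(\hat A,\hat D,\hat E)$. It yields a symmetric $P$ with $(y+\xi)^TP(y-\xi)<g$ for all real $(\xi,w)\ne0$, which is (12). $\blacksquare$

The following is the equivalence asserted in Theorem 5 of [1].

**Theorem 2.** Let $\widetilde{\mathcal D}$ be symmetric. The network (11) is quadratically stable if and only if $A_i$ is Schur stable and $\|T_i\|_\infty<1/\delta$ for every $i=1,\dots,N$.

**Proof.** With $v_i$ real orthonormal eigenvectors of $\widetilde{\mathcal D}$, the relations (7) and (8) remain valid.

(Necessity) Put $P_i=(v_i\otimes I_n)^T\mathcal P(v_i\otimes I_n)>0$. By (7), Lemma 1 applies to $q(\xi,w)=y^*P_iy-\xi^*P_i\xi$, where $y=A_i\xi+Dw$. If $y=z\xi$ and $|z|\ge1$, then $q(\xi,w)=(|z|^2-1)\xi^*P_i\xi\ge0$. So $(A_i,D,E)$ has small gain at all such $z$. Thus $A_i$ is Schur stable, and $\|T_i\|_\infty<1$ by compactness of the unit circle.

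(Sufficiency) Let $P_i$ be given by Lemma 3 for $(A_i,D,E)$. For $\xi\ne0$, (12) with $w=0$ shows that the sequence $(A_i^k\xi)^TP_i(A_i^k\xi)$ is nonincreasing and drops strictly at the first step. It tends to zero, so $P_i>0$. With $\mathcal P=\sum_iv_iv_i^T\otimes P_i$, (8) and (12) give, for $x\neq 0$,

$$
x^T\big(S(\Delta)^T\mathcal PS(\Delta)-\mathcal P\big)x<\sum_ig(\xi_i,w_i)\le0 .\qquad\blacksquare
$$

## 5 An Example

The following mass-spring network shows why a step such as Lemma 1 is required.

**Example 1.** Take two neighboring agents with $d_1=3/2$, $d_2=0$, $c=2$, and

$$
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad B=D=\begin{bmatrix}0\\1\end{bmatrix},\quad E=\begin{bmatrix}1&0\end{bmatrix},\quad K=\begin{bmatrix}0&-1\end{bmatrix}.
$$

The eigenvalues of $\widehat{\mathcal L}$ are $1/2$ and $3$. Hence $T_1(s)=1/(s^2+s+1)$ and $T_2(s)=1/(s^2+6s+1)$, whose $H_\infty$ norms are $2/\sqrt3$ and $1$. By Theorem 1, the network is quadratically stable exactly when $\delta<\sqrt3/2$.

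On the other hand, the vector $r$ of positions satisfies $\ddot r+2\widehat{\mathcal L}\dot r+(I-\Delta)r=0$. For constant $|F_i|<1$, the damping and stiffness matrices are positive definite, so $S(\Delta)$ is Hurwitz. Thus, for $\sqrt3/2\le\delta<1$, quadratic stability fails although no constant admissible uncertainty destabilizes the network. Necessity therefore cannot be proved by exhibiting such an uncertainty. In Lemma 1, the test uncertainty is instead adapted to the proposed Lyapunov matrix through the choice of phase.

## 6 Conclusion

The decoupled $H_\infty$ test of [1] for undirected networks has been proved from elementary linear algebra, in continuous and in discrete time. Necessity comes from a choice of phase, and sufficiency from the identity (6). The exactness of the continuous-time design under Assumption 1 has been recovered as a corollary. The further sufficient conditions of [1], for disturbance attenuation and for discrete-time synthesis, are separate results and have not been treated.

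## References

[1] Z. Li, Z. Duan, L. Xie, and X. Liu, "Distributed robust control of linear multi-agent systems with parameter uncertainties," arXiv:1109.3781, 2011.

[2] J. A. Fax and R. M. Murray, "Information flow and cooperative control of vehicle formations," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[3] P. P. Khargonekar, I. R. Petersen, and K. Zhou, "Robust stabilization of uncertain linear systems: Quadratic stabilizability and $H^\infty$ control theory," *IEEE Trans. Automat. Control*, vol. 35, 1990.

[4] L. Xie, M. Fu, and C. E. de Souza, "$H_\infty$ control and quadratic stabilization of systems with parameter uncertainty via output feedback," *IEEE Trans. Automat. Control*, vol. 37, 1992.

[5] I. R. Petersen, "A stabilization algorithm for a class of uncertain linear systems," *Systems Control Lett.*, vol. 8, 1987.

[6] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Review*, vol. 49, 2007.

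[7] A. Packard and J. Doyle, "Quadratic stability with real and complex perturbations," *IEEE Trans. Automat. Control*, vol. 35, 1990.

[8] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[9] I. R. Petersen, B. D. O. Anderson, and E. A. Jonckheere, "A first principles solution to the non-singular $H^\infty$ control problem," *Int. J. Robust Nonlinear Control*, vol. 1, 1991.

[10] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Automat. Control*, vol. 16, 1971.

[11] J. A. Ball, G. J. Groenewald, and S. ter Horst, "Standard versus Bounded Real Lemma with infinite-dimensional state space II: The storage function approach," arXiv:1804.08505, 2018.

[12] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems Control Lett.*, vol. 28, 1996.

[13] E. Vladu, A. Megretski, and A. Rantzer, "On integral linear constraints on convex cones," arXiv:2604.01511, 2026.

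[14] T. H. Scholl, "A Lyapunov-based perspective on absolute stability," arXiv:2606.19311, 2026.

[15] J. F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions," *Math. Oper. Res.*, vol. 28, 2003.

[16] J. E. Potter, "Matrix quadratic solutions," *SIAM J. Appl. Math.*, vol. 14, 1966.

[17] S. Boyd, V. Balakrishnan, and P. Kabamba, "A bisection method for computing the $H_\infty$ norm of a transfer matrix and related problems," *Math. Control Signals Systems*, vol. 2, 1989.
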